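\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\Id}{\mathrm{Id}}

\title{The large deviations rate of stochastic gradient descent\\ determines the training set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The large deviations rate function of stochastic gradient descent (SGD) is known to depend on more features of the gradient noise than its variance. We ask how much of the problem can be recovered from it. Consider SGD with step size $a/k$ on a strongly convex finite sum with nondegenerate noise, where the losses are given by elementary formulas, as in ridge or logistic regression. We show that, for every such training set and all admissible $a$ outside a countable set, the rate function near the solution determines the gradient and the weight of every individual loss. Neither the number of samples nor the form of the losses needs to be known. Within a parametric model with bounded sample size, only finitely many values of $a$ are excluded, and finitely many derivatives of the rate function suffice. The proof is arithmetic: a congruence between cumulants shows that the Taylor coefficients of the conjugate of the rate function have infinitely many poles as functions of $a$. For quadratic costs with bounded additive noise, we show for every admissible $a$ that the rate function determines both the Hessian and the noise distribution. This fails for Gaussian and for Poisson noise.
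\end{abstract}

\section{Introduction}

Large deviations theory summarizes the rare events of a convergent random sequence $X_k$ by one function. Informally, the probability that $X_k$ is close to a point $x$ is $e^{-kI(x)+o(k)}$, and $I$ is called the rate function \citep{DZ}. The usual task is to compute $I$ from the dynamics. This paper is about the opposite direction.

The dynamics we study is stochastic gradient descent (SGD) on a strongly convex cost $f=\sum_{i=1}^n w_i\phi_i$ with minimizer $x^\star\in\R^d$:
\begin{equation}\label{eq:sgd}
X_{k+1}=X_k-\alpha_k\nabla\phi_{i_k}(X_k),\qquad \alpha_k=\frac{a}{k+b}.
\end{equation}
Here $\phi_i$ is the loss on the $i$-th training sample, and the indices $i_k$ are independent with $\mathbb P(i_k=i)=w_i$.

\citet{BJK} studied the large deviations of SGD with these step sizes. For a quadratic cost with Hessian $H^\star\succ a^{-1}\Id$, and i.i.d.\ additive noise with a finite log-moment generating function $\Lambda$, they showed that the rate function of $X_k-x^\star$ is the convex conjugate of
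\begin{equation}\label{eq:psistar}
\Psi^\star(\lambda)=\int_0^1\Lambda\big(a\,\theta^{aH^\star-\Id}\lambda\big)\,d\theta .
\end{equation}
They emphasize that, unlike the mean-square error, this function involves all moments of the noise, combined with the curvature of the cost. This suggests a question: \emph{can the ingredients be separated again? In particular, can two different training sets have the same rate function?}

Counting suggests that they can. The solution and the asymptotic covariance of $X_k$ amount to $d+d(d+1)/2$ numbers, however large $n$ is. The rate function is a single function of $d$ variables, while a training set consists of $n$ such functions. Indeed, among arbitrary smooth losses, identification from the rate function near $x^\star$ fails already for $n=2$ and $d=1$ (Section~\ref{sec:examples}). We show that the answer is different for losses given by formulas.

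\textbf{Contributions}. Our main result, Theorem~\ref{thm:main}, concerns a class of losses that includes all analytic expressions built from polynomials, exponentials, logarithms and powers. For every training set in this class with nondegenerate noise, and all but countably many admissible $a$, the rate function near $x^\star$ determines the training set within the whole class. The dimension may be fixed and $n$ arbitrarily large. For example, it applies to ridge regression with rational data and any transcendental $a$ above the inverse of the ridge parameter. Theorem~\ref{thm:param} shows that, within a parametric model with bounded sample size, the excluded values of $a$ are finite in number and a Taylor polynomial of $I$ suffices. Theorem~\ref{thm:quad} treats \eqref{eq:psistar} for every $a$, without assuming that the noise takes finitely many values. With the Hessian unknown, $\Psi^\star$ determines all cumulants of order at least three of a sub-Gaussian noise. If the noise is bounded and nondegenerate, it determines the noise distribution and the Hessian.

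Existing work on large deviations of stochastic approximation mostly concerns the forward problem. Sample path principles are proved in \citet{DK} and \citet{Hult}, and tail decay rates for non-convex costs in \citet{Armacki}. The nearest inverse result that we know is for two-color urns, where the differential equation of \citet{Franchini} can be solved for the urn function. There the possible increments are known, and the unknown is one function of one variable.

Our results are also related to the identification of linear systems from their stationary distribution. The covariance can identify a sparse drift matrix when the noise covariance is given \citep{Dettling}. \citet{RH} prove generic identifiability of the drift, up to scale, from higher cumulants of a non-Gaussian process whose driving noise has diagonal cumulant tensors. In Theorem~\ref{thm:main} the dynamics is nonlinear and the noise depends on the iterate. None of our results assumes independence between noise coordinates.

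A third related subject is the reconstruction of training data from a trained model \citep{Haim,Shen}. Guarantees there use, for example, infinite width \citep{Loo} or knowledge of all samples but one \citep{Balle}. We need neither, but we observe a limiting property of the distribution of the output, and not a single output. Our theorems are uniqueness statements and do not provide an efficient attack.

The proof borrows two classical ideas. One is the principle behind Eisenstein's theorem on algebraic power series: a series defined by an implicit equation can have only finitely many primes in its denominators. The other is to embed a finitely generated field in the $p$-adic numbers, as in the proof of the Skolem--Mahler--Lech theorem \citep{Cassels}.

Section~\ref{sec:setup} contains the assumptions and preliminaries, and Section~\ref{sec:main} the results. Section~\ref{sec:examples} gives cases in which identification fails. Section~\ref{sec:proof} proves the main lemma, and Section~\ref{sec:conclusions} concludes. The remaining proofs are in the appendices.

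\section{Setup and preliminaries}\label{sec:setup}

A \emph{training set} is a finite family $\cD=\{(w_i,\phi_i)\}_{i=1}^n$, where $w_i>0$, $\sum_iw_i=1$ and $\phi_i:\R^d\to\R$. In \eqref{eq:sgd}, $b\ge0$ and $X_1$ is deterministic. We write
\[
H^\star=\nabla^2f(x^\star),\qquad \Sigma=\sum_iw_i\nabla\phi_i(x^\star)\nabla\phi_i(x^\star)^\top .
\]

\begin{assumption}\label{as:cost}
The cost $f$ is $\mu$-strongly convex. Each $\phi_i$ is $C^\infty$, has a Lipschitz gradient, and satisfies $\liminf_{\|x\|\to\infty}x^\top\nabla\phi_i(x)/\|x\|^2>0$.
\end{assumption}

\begin{assumption}\label{as:step}
$a\mu>1$.
\end{assumption}

\begin{assumption}\label{as:noise}
$v^\top\Sigma v>0$ for every eigenvector $v$ of $H^\star$.
\end{assumption}

The last condition in Assumption~\ref{as:cost} holds for convex losses with a ridge term, and also when the gradient noise is bounded. It implies that $\|X_{k+1}\|\le\|X_k\|$ once $k$ and $\|X_k\|$ are large, so all iterates lie in a deterministic ball. Assumption~\ref{as:step} is the step size condition of \citet{BJK}. Assumption~\ref{as:noise} holds whenever $\Sigma\succ0$.

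\subsection{Losses of finite type}

\begin{definition}
A function that is real analytic near a point is of \emph{finite type} there if all its partial derivatives at that point lie in one finitely generated subring of $\R$.
\end{definition}

Polynomials with real coefficients, $e^t$ and $\sin t$ are of finite type at every point. So are $\log t$ and $t^c$ at every $t>0$; for instance, the derivatives of $t^c$ lie in $\mathbb Z[c,t^c,1/t]$. The product rule and the chain rule of any order have integer coefficients, so sums, products and compositions preserve finite type. The squared, logistic, softmax and pseudo-Huber losses, with arbitrary real data, are therefore of finite type everywhere.

\begin{assumption}\label{as:type}
Each $\phi_i$ is real analytic on $\R^d$ and of finite type at $x^\star$.
\end{assumption}

\begin{definition}
Fix a finitely generated ring $R\subset\R$ containing the weights $w_i$ and all derivatives of positive order of the $\phi_i$ at $x^\star$. We call $a$ \emph{generic} for $\cD$ if it is not a root of a nonzero polynomial with coefficients in $R$.
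\end{definition}

Since $R$ is countable, all but countably many $a$ are generic.

\subsection{Large deviations preliminaries}

We define the rate function by
\begin{equation}\label{eq:rate}
I(x)=-\lim_{\delta\downarrow0}\limsup_{k\to\infty}\frac1k\log\mathbb P(\|X_k-x\|<\delta).
\end{equation}
The rate function of any large deviations principle for $X_k$ at speed $k$ must be given by this formula \citep[Theorem 4.1.18]{DZ}. We only need it near $x^\star$. Let
\[
\cH(x,\lambda)=\log\sum_iw_i\,e^{-\lambda^\top\nabla\phi_i(x)} .
\]

\begin{lemma}\label{lem:HJ}
Under Assumptions~\ref{as:cost}--\ref{as:noise}, $I(x)>0$ for $x\ne x^\star$. Near $x^\star$, replacing $\limsup$ by $\liminf$ does not change \eqref{eq:rate}, and $I$ is the locally unique $C^\infty$ solution of
\begin{equation}\label{eq:HJ}
\sum_iw_i\exp\big(-a\nabla I(x)^\top\nabla\phi_i(x)\big)=e^{-I(x)}
\end{equation}
with $I(x^\star)=0$, $\nabla I(x^\star)=0$ and $\nabla^2I(x^\star)\succ0$.
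\end{lemma}

Equation \eqref{eq:HJ} is the Hamilton--Jacobi equation $I+\cH(x,a\nabla I)=0$ that the sample path theory leads one to expect. We use it as a tool, and prove it by standard methods in Appendix~A.

\subsection{Two algebraic lemmas}

We write $\mathbb Q_p$ for the $p$-adic numbers and $\mathbb Z_p$ for the $p$-adic integers. Recall that $\mathbb Z_p/p\mathbb Z_p$ is the field with $p$ elements.

\begin{lemma}[\citealp{Cassels}]\label{lem:cassels}
Let $\K$ be a finitely generated field extension of $\mathbb Q$, and fix finitely many nonzero elements of $\K$. For infinitely many primes $p$ there is an embedding $\K\to\mathbb Q_p$ that maps these elements to units of $\mathbb Z_p$.
\end{lemma}

\begin{lemma}[{\citealp[Proposition 5.23]{AM}}]\label{lem:extend}
Let $A\subset B$ be integral domains, with $B$ finitely generated as an $A$-algebra, and let $0\ne v\in B$. There is $0\ne u\in A$ such that every homomorphism $\sigma:A\to\mathbb C$ with $\sigma(u)\neq0$ extends to a homomorphism $B\to\mathbb C$ with $\sigma(v)\ne0$.
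\end{lemma}

\section{Identifiability from the rate function}\label{sec:main}

\subsection{Main result: recovering the training set}

Equation \eqref{eq:HJ} reveals $\cH$, a function of $2d$ variables, only along the $d$-dimensional graph of $a\nabla I$. The following lemma says that this graph satisfies no equation of finite type. Consequently, a function of finite type is determined by its values on the graph.

\begin{lemma}\label{lem:key}
Suppose that Assumptions~\ref{as:cost}--\ref{as:type} hold and that $a$ is generic for $\cD$. Let $F(z,\lambda)$ be a formal power series in $2d$ variables whose coefficients lie in a finitely generated $\mathbb Q$-subalgebra of $\R$. If $F(z,a\nabla I(x^\star+z))=0$ as a formal power series in $z$, then $F=0$.
\end{lemma}

We prove the lemma in Section~\ref{sec:proof}. In what follows, $\delta_g$ is the unit mass at the vector field $g$, and a tilde marks the objects of a second problem.

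\begin{theorem}\label{thm:main}
Suppose that $(\cD,a)$ and $(\tilde\cD,\tilde a)$ satisfy Assumptions~\ref{as:cost}--\ref{as:type}, and that $a$ is generic for $\cD$. If $\tilde I=I$ in a neighborhood of $x^\star$, then
\begin{equation}\label{eq:same}
\sum_{i=1}^nw_i\,\delta_{a\nabla\phi_i}=\sum_{j=1}^{\tilde n}\tilde w_j\,\delta_{\tilde a\nabla\tilde\phi_j}.
\end{equation}
\end{theorem}

Thus the two problems differ only by changes that do not affect the algorithm: reordering the losses, merging repeated ones, adding constants, and moving a common factor into the step size. No genericity is required of the second problem, which may be chosen with knowledge of $\cD$ and $a$.

\begin{proof}
Since $\tilde I(x^\star)=0$, Lemma~\ref{lem:HJ} shows that the two minimizers coincide. Define
\begin{equation}\label{eq:F}
F(z,\lambda)=\sum_iw_i\,e^{-\lambda^\top\nabla\phi_i(x^\star+z)}-\sum_j\tilde w_j\,e^{-(\tilde a/a)\lambda^\top\nabla\tilde\phi_j(x^\star+z)} .
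\end{equation}
This function is of finite type at the origin. Subtracting the two instances of \eqref{eq:HJ} gives $F(z,a\nabla I(x^\star+z))=0$ for small $z$. By Lemma~\ref{lem:key} and analyticity, $F$ vanishes on $\R^{2d}$.

Two distinct analytic vector fields agree only on a null set. We can therefore choose $z$ so that the distinct fields among the $a\nabla\phi_i$ and $\tilde a\nabla\tilde\phi_j$ take distinct values at $x^\star+z$. The functions $\lambda\mapsto e^{\lambda^\top v}$ with distinct $v$ are linearly independent, and \eqref{eq:same} follows.
\end{proof}

\begin{example}\label{ex:ridge}
Suppose that $a$ and the ridge parameter $\mu$ are known. For ridge regression, $\phi_i(x)=\frac12(u_i^\top x-y_i)^2+\frac\mu2\|x\|^2$, the theorem recovers each sample $(u_i,y_i)$ with $u_i\neq0$, up to a common sign. If the data, the weights and $\mu$ are rational, we may take $R\subset\mathbb Q$, so every transcendental $a$ is generic. For logistic regression, $\phi_i(x)=\log(1+e^{-y_iu_i^\top x})+\frac\mu2\|x\|^2$, it recovers each $y_iu_i=-2\nabla\phi_i(0)$.
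\end{example}

\subsection{Parametric models}

The transcendence condition can be removed when the second training set ranges over a finite-dimensional family. We call a family of losses a \emph{polynomial model at $x^\star$} if there are polynomials $\Pi_\beta\in\mathbb Z[\tau_1,\dots,\tau_m]$ such that each member $\phi$ admits a vector $\tau\in\R^m$ with $\partial^\beta\phi(x^\star)=\Pi_\beta(\tau)$ for all $|\beta|\ge1$. Ridge regression is such a model, with $\tau=(u,y,\mu,x^\star)$. For logistic regression one appends the coordinate $1/(1+e^{yu^\top x^\star})$.

\begin{theorem}\label{thm:param}
Let $\cD$ satisfy Assumptions~\ref{as:cost}, \ref{as:noise} and~\ref{as:type}. Fix a polynomial model at $x^\star$ and an integer $\bar n$. There are an integer $N$ and a finite set $\mathcal E$ such that the following holds for every $a>1/\mu$ outside $\mathcal E$. Let $(\tilde\cD,\tilde a)$ satisfy Assumptions~\ref{as:cost}--\ref{as:type}, with minimizer $x^\star$ and at most $\bar n$ losses, all from the model. If $I$ and $\tilde I$ have the same Taylor polynomial of degree $N$ at $x^\star$, then \eqref{eq:same} holds.
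\end{theorem}

In particular, the conclusion holds for every sufficiently large $a$. The proof is in Appendix~B.

\subsection{Discussions and interpretations}

\subsubsection{No closed form}
Cram\'er's rate function for a finitely supported distribution has an elementary conjugate. Under the hypotheses of Lemma~\ref{lem:key}, nothing similar holds for SGD. If $I$ were of finite type at $x^\star$, then $F=\lambda_1-a\,\partial_1I(x^\star+z)$ would contradict the lemma. If the local conjugate $\Psi$ of $I(x^\star+\cdot)$ were of finite type at $0$, then $F=z_1-\partial_1\Psi(\lambda/a)$ would.

\subsubsection{How many derivatives are needed}
The degree $N$ in Theorem~\ref{thm:param} must grow with the sample size. Suppose that the $\phi_i$ are $\mu$-strongly convex with distinct gradients, that $N\ge2$, and that $n>\binom{N+d}{d}$. Counting dimensions, there is $v\in\R^n\setminus\{0\}$ with
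\[
\sum_iv_i\exp\big(-a\nabla I(x)^\top\nabla\phi_i(x)\big)=O(\|x-x^\star\|^{N+1}).
\]
The terms of degree zero and one give $\sum_iv_i=0$ and $\sum_iv_i\nabla\phi_i(x^\star)=0$. For small $\epsilon$, the weights $w+\epsilon v$ thus define a different training set with the same minimizer, and $I$ solves its equation \eqref{eq:HJ} up to degree $N$. By the recursion \eqref{eq:rec} below, the two rate functions agree up to degree $N$. The case $N=2$ says that the Gaussian approximation of the tails cannot identify a large training set.

\subsection{Identifiability for quadratic functions}

We now turn to the setting of \eqref{eq:psistar}, with zero-mean additive noise of covariance $\Sigma$. The noise is sub-Gaussian if $\Lambda(\lambda)\le C\|\lambda\|^2$ for some $C$. Since $\Psi^\star$ is finite and convex, it carries the same information as the rate function.

\begin{theorem}\label{thm:quad}
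Let $(H^\star,\Lambda)$ and $(\tilde H^\star,\tilde\Lambda)$ describe two quadratic problems with sub-Gaussian noise. Suppose that they give the same function \eqref{eq:psistar} for some $a$ with $aH^\star\succ\Id$ and $a\tilde H^\star\succ\Id$.
\begin{enumerate}
\item The two noises have the same joint cumulants of every order at least three.
\item If the first noise is bounded and satisfies Assumption~\ref{as:noise}, then $\tilde\Lambda=\Lambda$ and $\tilde H^\star=H^\star$.
\end{enumerate}
\end{theorem}

The proof, given in Appendix~C, does not use Lemma~\ref{lem:key}.

\section{Gaussian noise and other non-identifiable cases}\label{sec:examples}

\subsection{Gaussian and Poisson noise}

For Gaussian noise, $\Psi^\star(\lambda)=\frac12\lambda^\top S\lambda$, where $aH^\star S+aSH^\star-S=a^2\Sigma$. If $\Sigma\succ0$, then for any symmetric $\tilde H^\star$ close to $H^\star$ this equation defines a covariance $\tilde\Sigma\succ0$ with the same $S$. Hence boundedness cannot be dropped from part 2 of Theorem~\ref{thm:quad}.

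Part 1 fails if $\Lambda$ is only assumed finite. Let $d=a=1$ and $0<t\le1$, and take
\[
H^\star=1+t,\qquad \Lambda(\lambda)=t\cosh\lambda+(1-t)\frac{\sinh\lambda}{\lambda}-1 .
\]
This noise is compound Poisson. Its jumps are uniform on $\{-1,1\}$ with probability $t$, and uniform on $[-1,1]$ otherwise. Its cumulant of even order $m$ is $(1+mt)/(1+m)$, and the integral \eqref{eq:psistar} divides it by $1+mt$. So $\Psi^\star(\lambda)=\sinh(\lambda)/\lambda-1$ for all $t$: the change of curvature is exactly offset by the change of noise.

\subsection{Smooth losses}

Assumption~\ref{as:type} on the second training set cannot be dropped from Theorem~\ref{thm:main}. Let $d=1$ and $a>1/2$, and let $I$ be the rate function of the losses $x^2\pm x$ with equal weights. Equation \eqref{eq:HJ} reads $I+\log\cosh(aI')=2axI'$. Let $\chi$ be a smooth cutoff with small support, equal to $1$ near $0$, and define
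\[
\tilde f'(x)=2x+\chi(x)\,\frac{\log\cosh(\nu aI'(x))-\log\cosh(aI'(x))}{aI'(x)} .
\]
The quotient is smooth and tends to zero in $C^1$ as $\nu\to1$. For $\nu$ close to $1$, the losses $\tilde f(x)\pm\nu x$ therefore satisfy Assumptions~\ref{as:cost}--\ref{as:noise}. By construction, $I$ solves their equation \eqref{eq:HJ} near $0$. By Lemma~\ref{lem:HJ}, all these problems have the same rate function near $0$.

\section{Proof of Lemma~\ref{lem:key}}\label{sec:proof}

We view the Taylor coefficients of the conjugate of $I$ as rational functions of $1/a$. We first show that new poles keep appearing as the degree grows. We then show that a relation $F=0$ is incompatible with these poles.

Translate so that $x^\star=0$, and rotate so that $H^\star=\mathrm{diag}(\rho_1,\dots,\rho_d)$. The entries of the rotation can be chosen algebraic over the fraction field of $R$, and we adjoin them to $R$. Let $\K$ be the fraction field of the resulting ring. Then $s=1/a$ is transcendental over $\K$.

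\subsection{A recursion for the coefficients}

Let $\Phi$ be the local Legendre transform of $aI$. Thus $x=\nabla\Phi(\lambda)$ is equivalent to $\lambda=a\nabla I(x)$, and \eqref{eq:HJ} becomes
\begin{equation}\label{eq:dual}
s\big(\lambda^\top\nabla\Phi-\Phi\big)+\cH(\nabla\Phi,\lambda)=0 .
\end{equation}
We identify $\Phi$ with its Taylor series $\sum_{|\beta|\ge2}c_\beta\lambda^\beta/\beta!$.

Let $Z$ take the value $-\nabla\phi_i(0)$ with probability $w_i$. Let $\Lambda$ be its log-moment generating function, and $\kappa_\beta=\partial^\beta\Lambda(0)$ its cumulants. Then
\[
\cH(x,\lambda)=-\lambda^\top H^\star x+\Lambda(\lambda)+\mathcal N(x,\lambda),
\]
where every monomial of $\mathcal N$ has degree at least three and contains a factor $x_j$. All derivatives of $e^{\cH}$ at the origin lie in $R$. Since $e^{\cH(0,0)}=1$, so do those of $\cH$. Applying $\partial^\beta$ to \eqref{eq:dual} at $\lambda=0$ gives
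\begin{equation}\label{eq:rec}
\ell_\beta(s)\,c_\beta=\kappa_\beta+P_\beta\big(c_\gamma:2\le|\gamma|<|\beta|\big),
\qquad
\ell_\beta(T)=\sum_j\beta_j\rho_j-(|\beta|-1)T .
\end{equation}
The polynomial $P_\beta$ comes from $\mathcal N$. By the chain rule its coefficients lie in $R$, and it has no constant term because $\mathcal N(0,\lambda)=0$. Note that $\ell_\beta(s)>0$ for $0<s<\mu$, and that the derivation of \eqref{eq:rec} does not use genericity.

Running \eqref{eq:rec} with an indeterminate $T$ in place of $s$ defines rational functions $C_\beta\in\K(T)$ with $c_\beta=C_\beta(s)$.

\subsection{Poles at prime degrees}

Fix an eigenvalue $\bar\rho$ of $H^\star$, and let $J=\{j:\rho_j=\bar\rho\}$. By Assumption~\ref{as:noise}, the submatrix $\Sigma_{JJ}$ is invertible. For a prime $p$, put $t_p=(p+1)\bar\rho/p$. We call $\beta$ \emph{resonant} if $|\beta|=p+1$ and $\sum_j\beta_j\rho_j=(p+1)\bar\rho$. For resonant $\beta$ we have $\ell_\beta(T)=p(t_p-T)$. For the other $\beta$ with $|\beta|=p+1$ we have $\ell_\beta(t_p)\ne0$.

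\begin{lemma}\label{lem:poles}
For each $r\ge0$ there are infinitely many primes $p>r$ with the following properties.
\begin{enumerate}
\item $\ell_\gamma(t_p)\ne0$ for $2\le|\gamma|\le p$. Hence $q_\beta=\kappa_\beta+P_\beta(C_\gamma(t_p))$ is defined for $|\beta|=p+1$.
\item Let $Q_J=\sum q_\beta\lambda^\beta/\beta!$, summed over the $\beta$ supported in $J$ with $|\beta|=p+1$. If polynomials $g_l\in\mathbb C[\lambda_1,\dots,\lambda_d]$ of degree at most $r$ satisfy $\sum_{l\in J}g_l\,\partial_lQ_J=0$, then $g_l=0$ for all $l\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cassels}, for infinitely many $p>r$ we may regard $\K$ as a subfield of $\mathbb Q_p$ in such a way that $R\subset\mathbb Z_p$, and $\bar\rho$ and $\det\Sigma_{JJ}$ are units. All congruences below are modulo $p\mathbb Z_p$.

For $2\le|\gamma|\le p$ we have $p\,\ell_\gamma(t_p)\equiv-(|\gamma|-1)\bar\rho$, which is a unit. This proves part 1, and shows that $1/\ell_\gamma(t_p)\in p\mathbb Z_p$. Induction in \eqref{eq:rec} gives $C_\gamma(t_p)\in p\mathbb Z_p$ for $|\gamma|\le p$. Since $P_\beta$ has no constant term,
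\begin{equation}\label{eq:qk}
q_\beta\equiv\kappa_\beta,\qquad|\beta|=p+1 .
\end{equation}
So the nonlinear terms have disappeared modulo $p$.

Next, apply $\partial_j^p$ at the origin to the identity $\partial_le^\Lambda=e^\Lambda\partial_l\Lambda$. With $e_j$ the coordinate vectors, this gives
\[
\mathbb E[Z_j^pZ_l]=\sum_{m=0}^p\binom pm\mathbb E[Z_j^m]\,\kappa_{(p-m)e_j+e_l}.
\]
The terms with $0<m<p$ are divisible by $p$, and the term $m=p$ vanishes because $\mathbb EZ=0$. The expectation on the left is a finite sum with weights and values in $\mathbb Z_p$, so Fermat's little theorem applies to each term. We obtain a congruence of Kummer type:
\begin{equation}\label{eq:kummer}
\kappa_{pe_j+e_l}\equiv\mathbb E[Z_j^pZ_l]\equiv\mathbb E[Z_jZ_l]=\Sigma_{jl}.
\end{equation}
For $|\gamma|=p$, the integer $p!/\gamma!$ is divisible by $p$ unless $\gamma=pe_j$ for some $j$. Hence, for $l\in J$, \eqref{eq:qk} and \eqref{eq:kummer} give
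\[
p!\,\partial_lQ_J=\sum_{|\gamma|=p,\ \mathrm{supp}\,\gamma\subset J}\frac{p!}{\gamma!}\,q_{\gamma+e_l}\lambda^\gamma\equiv\sum_{j\in J}\Sigma_{jl}\lambda_j^p .
\]

The equation in part 2 is a homogeneous linear system over $\K$ for the coefficients of the $g_l$. If it has a nonzero complex solution, it has a nonzero solution over $\K$. After scaling by a power of $p$, its coefficients lie in $\mathbb Z_p$ and are not all divisible by $p$. Then
\[
\sum_{j\in J}\lambda_j^p\sum_{l\in J}\Sigma_{jl}\,g_l\equiv0 .
\]
Since $r<p$, in each monomial of the $j$-th summand $\lambda_j$ is the only variable with exponent at least $p$. Different summands therefore cannot cancel, and $\sum_{l\in J}\Sigma_{jl}g_l\equiv0$ for every $j\in J$. As $\det\Sigma_{JJ}$ is a unit, all $g_l\equiv0$, a contradiction.
\end{proof}

\subsection{Excluding a relation}

Suppose that $F\ne0$ and $F(\nabla\Phi(\lambda),\lambda)=0$.

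\emph{Step 1: linearization.} If every derivative $\partial_z^\gamma F$ vanished at $z=\nabla\Phi(\lambda)$, Taylor's formula would give $F(\nabla\Phi(\lambda)+y,\lambda)=0$, and hence $F=0$. After replacing $F$ by one of its $z$-derivatives, we may thus assume that
\[
F(\nabla\Phi,\lambda)=0,\qquad\nabla_zF(\nabla\Phi,\lambda)\ne0 .
\]
Let $G=(G_1,\dots,G_d)$ be the nonzero homogeneous part of lowest degree of $\nabla_zF(\nabla\Phi,\lambda)$, and let $r$ be its degree. Choose a finitely generated $\K[s]$-algebra $B\subset\R$ containing the coefficients of $F$ and $G$.

For $p>r$, write $\Phi_{\le p}$ for the truncation of $\Phi$ at degree $p$, and $\Phi_{p+1}$ for its part of degree $p+1$. Expand $F$ around $z=\nabla\Phi$. The terms of order two or more in $\nabla\Phi_{\le p}-\nabla\Phi$ have degree at least $2p>p+r$, so
\[
F(\nabla\Phi_{\le p},\lambda)=-G^\top\nabla\Phi_{p+1}+(\text{terms of degree greater than }p+r).
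\]
It follows that
\begin{equation}\label{eq:eis}
\text{the coefficients of }G^\top\nabla\Phi_{p+1}\text{ lie in }B[c_\gamma:|\gamma|\le p].
\end{equation}
The algebra $B$ does not depend on $p$.

\emph{Step 2: choice of the eigenvalue.} Give the variable $\lambda_j$ the weight $\rho_j^2$, and the operator $\partial_j$ the weight $-\rho_j^2$. Let $\sum_lG_l^0\partial_l$ be the nonzero part of lowest weight of $\sum_lG_l\partial_l$. Choose the eigenvalue $\bar\rho$ so that $G^0_l\ne0$ for some $l\in J$.

\emph{Step 3: specialization.} Since $s$ is transcendental over $\K$, the substitution $s\mapsto t_p$ is a homomorphism $\K[s]\to\mathbb C$. Apply Lemma~\ref{lem:extend} with $A=\K[s]$, and with $v$ the product of the nonzero coefficients of $G$. The resulting polynomial $u$ has finitely many roots, and the $t_p$ are distinct. So there is a prime $p$ as in Lemma~\ref{lem:poles} for which the substitution extends to $\sigma:B\to\mathbb C$, with no nonzero coefficient of $G$ sent to zero.

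Extend $\sigma$ to the ring $B'$ of fractions $b_1/b_2$ with $b_1,b_2\in B$ and $\sigma(b_2)\ne0$. This ring contains $c_\gamma$ for $|\gamma|\le p$. It also contains $p(t_p-s)c_\beta$ for $|\beta|=p+1$. By \eqref{eq:rec}, $\sigma$ maps the latter element to $q_\beta$ if $\beta$ is resonant, and to $0$ otherwise. By \eqref{eq:eis}, the coefficients of $p(t_p-s)\,G^\top\nabla\Phi_{p+1}$ lie in $(t_p-s)B'$, on which $\sigma$ vanishes. Therefore
\begin{equation}\label{eq:GQ}
\sum_l\sigma(G_l)\,\partial_lQ=0,\qquad Q=\sum_{\beta\text{ resonant}}q_\beta\frac{\lambda^\beta}{\beta!}.
\end{equation}

\emph{Step 4: terms of lowest weight.} For resonant $\beta$, the weight of $\lambda^\beta$ is
\[
\sum_j\beta_j\rho_j^2=(p+1)\bar\rho^2+\sum_j\beta_j(\rho_j-\bar\rho)^2 .
\]
It is smallest exactly when $\beta$ is supported in $J$. The terms of lowest weight in \eqref{eq:GQ} thus give $\sum_{l\in J}\sigma(G_l^0)\,\partial_lQ_J=0$. The polynomials $\sigma(G^0_l)$, $l\in J$, have degree at most $r$ and are not all zero. This contradicts Lemma~\ref{lem:poles} and proves Lemma~\ref{lem:key}.\qed

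\section{Conclusions}\label{sec:conclusions}

For strongly convex finite sums with losses of finite type and nondegenerate noise, the rate function of SGD near the solution determines the training set, for all but countably many step size constants. Within a polynomial model with bounded sample size there are only finitely many exceptions, and among quadratic costs with bounded additive noise there are none. We do not know whether Theorem~\ref{thm:main} actually fails at any non-generic $a$. Our proof also gives no upper bound on the degree $N$ in Theorem~\ref{thm:param}, and no stability estimate when $I$ is known only approximately.

\appendix
\section*{Appendix A.}

\begin{proof}[Proof of Lemma~\ref{lem:HJ}]
Translating and replacing $\phi_i$ by $a\phi_i$, we may assume that $x^\star=0$, $a=1$ and $\mu>1$. Let $\mathcal B$ be a closed ball around $0$, of positive radius, that contains all possible iterates. Define the tilted weights
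\[
\pi_i(x,\lambda)=w_i\exp\big(-\lambda^\top\nabla\phi_i(x)-\cH(x,\lambda)\big).
\]
As $\lambda\to0$ they converge to $w_i$, uniformly on $\mathcal B$. Since $\mu>1$, for small $\epsilon>0$ we have
\begin{equation}\label{eq:tilt}
\sum_i\pi_i(x,\lambda)\nabla^2\phi_i(y)\succeq\Id\qquad\text{for }x,y\in\mathcal B,\ \|\lambda\|\le\epsilon .
\end{equation}

\emph{Step 1: the local solution.} We use the unstable manifold construction known for quasipotentials \citep{DD}. Consider the system
\[
\dot x=\nabla_\lambda\cH(x,\lambda),\qquad\dot\lambda=-\nabla_x\cH(x,\lambda)-\lambda .
\]
The origin is an equilibrium, with linearization $\dot x=-H^\star x+\Sigma\lambda$, $\dot\lambda=(H^\star-\Id)\lambda$. The stable space is $\{\lambda=0\}$. The unstable space is $\{x=S\lambda\}$, where
\begin{equation}\label{eq:S}
S=\int_0^\infty e^{t}e^{-tH^\star}\Sigma e^{-tH^\star}dt .
\end{equation}
If $v^\top Sv=0$, then $\Sigma e^{-tH^\star}v=0$ for all $t\geq 0$, so $\Sigma$ annihilates the projection of $v$ onto each eigenspace of $H^\star$. Thus $S\succ0$ by Assumption~\ref{as:noise}. The local unstable manifold is therefore a $C^\infty$ graph over $x$, with derivative $S^{-1}$ at $0$.

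The flow multiplies the form $\omega=\sum_jd\lambda_j\wedge dx_j$ by $e^{-t}$. Tangent vectors $\xi,\eta$ of the unstable manifold tend to zero under the backward flow, so $\omega(\xi,\eta)=e^t\omega(\xi_t,\eta_t)\to0$ as $t\to-\infty$. Hence the graph is that of a gradient, $\lambda=\nabla V(x)$, and we normalize $V(0)=0$. Invariance of the graph is the identity $\nabla[V+\cH(x,\nabla V)]=0$. So $V+\cH(x,\nabla V)=0$.

Conversely, for any solution as in the lemma, the graph of its gradient is locally invariant. Its tangent space at the origin is invariant and complementary to the stable space, so it is the unstable space. The graph is then the local unstable manifold, which proves uniqueness.

\emph{Step 2: upper bound on probabilities.} Let $\Psi$ be the local Legendre transform of $V$. Decrease $\epsilon$ so that, on $\|\lambda\|\le\epsilon$, $\Psi$ is smooth and strictly convex and $\nabla\Psi(\lambda)\in\mathcal B$. Define
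\[
U(x)=\max_{\|\lambda\|\le\epsilon}\big(\lambda^\top x-\Psi(\lambda)\big).
\]
Then $U$ is $C^1$, equals $V$ near $0$, and is positive for $x\ne0$. The maximizer is $\lambda=\nabla U(x)$. The optimality condition gives $x=y+\tau\lambda$ with $y=\nabla\Psi(\lambda)$ and $\tau\ge0$, and so $U(x)=V(y)+\tau\|\lambda\|^2$.

For $x\in\mathcal B$, \eqref{eq:tilt} gives $\frac d{dt}\cH(y+t\lambda,\lambda)\le-\|\lambda\|^2$ on $[0,\tau]$. Hence
\[
U(x)+\cH(x,\nabla U(x))\le V(y)+\cH(y,\nabla V(y))=0 .
\]
By uniform continuity of $\nabla U$ on $\mathcal B$,
\[
(k+1)U(X_{k+1})-kU(X_k)=U(X_k)-\nabla U(X_k)^\top\nabla\phi_{i_k}(X_k)+o(1),
\]
with a deterministic bound on the error. The last two displays give $\mathbb Ee^{kU(X_k)}\le e^{o(k)}$. Markov's inequality then yields $I\ge U$.

\emph{Step 3: lower bound on probabilities.} Fix $x$ near $0$. Let $(x(t),\lambda(t))$, $t\le0$, be the orbit on the unstable manifold with $x(0)=x$. It stays in $\mathcal B\times\{\|\lambda\|\le\epsilon\}$. With $\pi(t)=\pi(x(t),\lambda(t))$ we have $\dot x(t)=-\sum_i\pi_i(t)\nabla\phi_i(x(t))$.

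Let $\mathbb P_k$ be the law under which $i_1,\dots,i_{k-1}$ are independent and $i_l$ has distribution $\pi(\log(l/k))$. The points $y_l=x(\log(l/k))$ satisfy
\[
y_{l+1}=y_l-\alpha_l\sum_i\pi_i(\log(l/k))\nabla\phi_i(y_l)+O(l^{-2}),
\]
uniformly in $k$. By \eqref{eq:tilt}, the bounded numbers $m_l=\mathbb E_k\|X_l-y_l\|^2$ satisfy $m_{l+1}\le(1-2\alpha_l)m_l+O(l^{-2})$. So $m_k=O(1/k)$, and the event $A_k=\{\|X_k-x\|<\delta\}$ has $\mathbb P_k(A_k)\to1$ for every $\delta>0$.

The relative entropy of one step is
\[
\mathrm{KL}(\pi(t)\|w)=\lambda(t)^\top\dot x(t)-\cH(x(t),\lambda(t))=\frac d{dt}V(x(t))+V(x(t)).
\]
By convergence of Riemann sums,
\[
\frac1k\mathrm{KL}(\mathbb P_k\|\mathbb P)\to\int_{-\infty}^0e^t\,\mathrm{KL}(\pi(t)\|w)\,dt=V(x).
\]
The inequality $\mathbb P_k(A_k)\log(1/\mathbb P(A_k))\le\mathrm{KL}(\mathbb P_k\|\mathbb P)+\log2$ now gives $\liminf_k\frac1k\log\mathbb P(A_k)\ge-V(x)$. Together with Step 2, this proves the lemma.
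\end{proof}

\section*{Appendix B.}

\begin{proof}[Proof of Theorem~\ref{thm:param}]
We use the notation of Section~\ref{sec:proof}, with $s$ ranging over $(0,\mu)$. Collect the ratio $\tilde a/a$, the $\bar n$ weights (some possibly zero) and the $\bar n$ model parameter vectors in one vector $\tau$. Formula \eqref{eq:F} defines a formal series $F_\tau$ whose coefficients are polynomials in $\tau$ over the $\mathbb Q$-algebra generated by $R$. For every real $\tau$, whether or not it comes from a training set, $F_\tau$ satisfies the condition on coefficients in Lemma~\ref{lem:key}.

By \eqref{eq:rec}, each coefficient of $F_\tau(\nabla\Phi(\lambda),\lambda)$ becomes a polynomial in $(s,\tau)$ after multiplication by finitely many of the positive factors $\ell_\beta(s)$. By Hilbert's basis theorem, there is $N$ such that all these polynomials vanish as soon as those belonging to degrees less than $N$ in $\lambda$ do. The condition $F_\tau=0$ is likewise given by finitely many polynomial equations. By the Tarski--Seidenberg theorem, the set
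\[
\mathcal S=\{s\in(0,\mu):\ F_\tau(\nabla\Phi(\lambda),\lambda)=0\text{ and }F_\tau\ne0\text{ for some }\tau\}
\]
is a finite union of points and intervals. By Lemma~\ref{lem:key} it is countable, so it is finite. Put $\mathcal E=\{1/s:s\in\mathcal S\}$.

If the Taylor polynomials of degree $N$ agree, then $I-\tilde I$ and its gradient are $O(\|z\|^N)$ at $x^\star+z$. Subtracting the two instances of \eqref{eq:HJ} gives $F_\tau(\nabla\Phi(\lambda),\lambda)=O(\|\lambda\|^N)$. By the choice of $N$, this series vanishes. For $a\notin\mathcal E$ it follows that $F_\tau=0$, and we conclude as in Theorem~\ref{thm:main}.
\end{proof}

\section*{Appendix C.}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
Rescale so that $a=1$. Put $A=H^\star-\Id$ and $\tilde A=\tilde H^\star-\Id$, and write $\Psi=\Psi^\star$. For a matrix $T$, let $D_T=(T\lambda)^\top\nabla$. Integrating $\frac d{d\theta}[\theta\Lambda(\theta^A\lambda)]$ over $[0,1]$, and doing the same for the second problem, gives
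\begin{equation}\label{eq:euler}
D_A\Psi=\Lambda-\Psi,\qquad D_{\tilde A}\Psi=\tilde\Lambda-\Psi .
\end{equation}
By sub-Gaussianity, $M=e^\Lambda$ and $\tilde M=e^{\tilde\Lambda}$ are entire functions of order at most two. The functions $\Lambda$, $\tilde\Lambda$ and $\Psi$ are holomorphic near $0\in\mathbb C^d$.

Let $\mathcal O$ be the space of holomorphic germs at $0$. Let $\mathcal M\subset\mathcal O$ be the subspace of quotients $g_1/g_2$ of entire functions with $g_2(0)\ne0$. Every $D_T$ preserves $\mathcal M$, so $T\mapsto-D_T$ is a Lie algebra representation on $\mathcal O/\mathcal M$. It annihilates the classes of $\Lambda$ and $\tilde\Lambda$, since $D_T\Lambda=D_TM/M$ and $D_T\tilde\Lambda=D_T\tilde M/\tilde M$. Let $W_0$ be the span of these two classes, and $W$ the span of $W_0$ and the class of $\Psi$.

By \eqref{eq:euler}, $W$ is invariant under the real Lie algebra $\mathfrak g$ generated by $A$ and $\tilde A$. Since $\dim W/W_0\le1$, the algebra $\mathfrak g'=[\mathfrak g,\mathfrak g]$ maps $W$ into $W_0$. Hence $[\mathfrak g',\mathfrak g']$ annihilates $W$. The generators are symmetric, so $\mathfrak g$ is closed under transposition. Such a matrix Lie algebra is reductive, and its derived algebra is semisimple \citep[Chapter I, \S\S7--8]{Knapp}. Thus $\mathfrak g'=[\mathfrak g',\mathfrak g']$ annihilates $W$. Using \eqref{eq:euler} again, we find that, modulo $\mathcal M$,
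\[
0=D_AD_{\tilde A}\Psi-D_{\tilde A}D_A\Psi=(\Psi-\Lambda)-(\Psi-\tilde\Lambda)=\tilde\Lambda-\Lambda .
\]

So $h=\tilde\Lambda-\Lambda$ belongs to $\mathcal M$. Restrict it to a complex line through the origin. There $h$ is meromorphic, and $h'=\tilde M'/\tilde M-M'/M$ has at most simple poles. A pole of $h$ would be a multiple pole of $h'$, so $h$ is entire. Thus $M$ and $\tilde M=Me^h$ have the same zeros on the line, and Hadamard's factorization theorem shows that $h$ is a polynomial of degree at most two there. As the line is arbitrary and both noises are centered, $h$ is a quadratic form. This proves part 1.

If the first noise is bounded, then $\nabla\Lambda$, and hence $\nabla\Psi$, is bounded on $\R^d$. With $\Delta=\tilde A-A$, \eqref{eq:euler} gives $h=D_\Delta\Psi$, which grows at most linearly. Therefore $h=0$. The quadratic terms of $D_\Delta\Psi=0$ give $\Delta S+S\Delta=0$, where $S=\nabla^2\Psi(0)$ is the positive definite matrix \eqref{eq:S}. Multiplying by $\Delta$ and taking the trace gives $\mathrm{tr}(\Delta S\Delta)=0$, so $\Delta=0$.
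\end{proof}

\end{document}
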